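# An Elementary Consistency Proof for Portfolio Optimization based on Stochastic Dominance and Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the consistency of the portfolio method of Post, Karabatı and Arvanitis, which combines Stochastic Dominance (SD) with blockwise Empirical Likelihood (EL). Returns are bounded and stationary with summable mixing coefficients. The moment conditions are bounded, correct and non-degenerate, and the block size is $o(\sqrt T)$. The proof compares the EL probabilities with one explicit feasible point, and needs no Lagrange multipliers, central limit theorem or empirical process theory. The largest violation of dominance vanishes in probability. So does the optimality loss, if the original weak independence condition holds at all thresholds from the worst return of an optimal portfolio upwards. The original claim of *exact* dominance with probability tending to one is false, as a three-state example shows. Under the same weak independence condition, it becomes true once any fixed positive fraction of wealth is moved to the benchmark.

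**Key words:** Stochastic Dominance, Empirical Likelihood, Consistency, Strong mixing. **JEL Classification:** C14, C61, G11

## 1 Introduction

Optimization with Stochastic Dominance (SD) constraints selects the best of the portfolios which every risk averter prefers to a benchmark (Dentcheva and Ruszczyński (2003); Kuosmanen (2004)). Post, Karabatı and Arvanitis (2018), henceforth PKA, estimate the required return distribution by blockwise Empirical Likelihood (EL; Owen (2001); Kitamura (1997)).

Their main theoretical result is that the solution asymptotically dominates the benchmark and attains the optimal goal value (PKA, Propositions 3.3.1 and 3.3.2). They deduce it from a functional central limit theorem. That theorem rests on Kitamura's expansion of the Lagrange multiplier, a central limit theorem for mixing sequences, a uniform ergodic theorem and the bracketing theory of Andrews and Pollard (1994).

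The present note replaces this machinery with one comparison. An explicit, nearly uniform probability vector obeys the moment conditions. The EL vector has at least the same likelihood, which forces it to be nearly uniform too. Beyond textbook inequalities and compactness, the consistency proof imports only the covariance bound for bounded mixing variables. The block size may be fixed or growing.

Two points in the original statement need attention. First, the dominance half cannot be proved as printed. Section 3.4 gives an example which meets all assumptions and in which the probability of exact dominance tends to $1/2$. Two valid versions are proved instead: one allows an arbitrarily small tolerance, and the other an arbitrarily small position in the benchmark.

Second, the 'weak independence' assumption for the optimality half refers to a range of thresholds which PKA leave undefined. Section 3.1 specifies the range, and Section 3.4 shows why the obvious alternatives do not work. With this range, the optimality half is proved as stated.

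The ingredients have precedents. The comparison vector is the implied probability of Euclidean likelihood (Back and Brown (1993); Antoine, Bonnal and Renault (2007)). Duchi, Glynn and Namkoong (2021) analyze EL through the weights rather than the multiplier. Closest to the present argument, Namkoong (2026, proof of Lemma 1) uses such a vector as a feasible point to bound the EL statistic. The idea of mixing an optimal portfolio with the benchmark belongs to PKA.

In related work, Hu, Homem-de-Mello and Mehrotra (2012), Liu and Xu (2013) and Dentcheva and Römisch (2013) study sampling error and stability for SD constraints, without an EL stage. Results which require a Slater point do not apply directly here, because the constraint at the lowest threshold always binds. Arvanitis (2025) bounds the probability of false dominance for a norm-regularized problem with independent data.

## 2 Methodology

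### 2.1 Preliminaries

The returns $X_t$ of $K$ assets take values in $\mathcal X^K$, $\mathcal X:=[a,b]$, and have distribution $\mathcal F$. Portfolios belong to the unit simplex $\Lambda\subset\mathbb R^K$, and $\tau\in\Lambda$ is the benchmark. The lower partial moment and the risk reduction are

$$
L_\lambda(z):=\mathbb E_{\mathcal F}\big[(z-x^\top\lambda)_+\big],\qquad D_\lambda(z):=L_\tau(z)-L_\lambda(z).
$$

**Definition 2.1.1:** *Portfolio $\lambda$ dominates the benchmark, written $\lambda\succeq_{\mathcal F}\tau$, if $D_\lambda\ge0$ on $\mathcal X$.*

For an integrable weight function $w\ge0$, the goal is

$$
G_\lambda:=\mathbb E_{\mathcal F}[x^\top\lambda]-\int_{\mathcal X}w(z)L_\lambda(z)\,dz
=b-L_\lambda(b)-\int_{\mathcal X}w(z)L_\lambda(z)\,dz. \tag{1}
$$

Both $D_\lambda(z)$ and $G_\lambda$ are continuous and concave in $\lambda$. A portfolio is *optimal* if it maximizes $G_\lambda$ subject to $\lambda\succeq_{\mathcal F}\tau$. The maximum $G^*$ is attained, since the feasible set is compact and contains $\tau$.

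### 2.2 Stage One: Probability Elicitation

The sample $X_1,\dots,X_T$ contains $n:=T-B+1$ overlapping blocks of size $B$. For a function $f$ of the returns, write

$$
f_i:=\frac1B\sum_{j=0}^{B-1}f(X_{i+j}),\qquad \bar f:=\frac1n\sum_{i=1}^n f_i .
$$

Given a vector-valued moment function $g$, the block probabilities $\pi_1,\dots,\pi_n$ solve

$$
\max\prod_{i=1}^n\pi_i\quad\text{s.t.}\quad \pi_i\ge0,\quad\sum_i\pi_i=1,\quad\sum_i\pi_i g_i=0. \tag{2}
$$

If no strictly positive vector is feasible, set $\pi_i:=1/n$. The probability of this event will be shown to vanish. The implied distribution function (IDF) $\hat{\mathcal F}$ is defined by $\mathbb E_{\hat{\mathcal F}}[f]:=\sum_i\pi_i f_i$. Its atoms are the observations.

### 2.3 Stage Two: Portfolio Optimization

Replacing $\mathcal F$ by $\hat{\mathcal F}$ gives $\hat L$, $\hat D$ and $\hat G$. The SD/EL solution $\hat\lambda$ is any measurable maximizer of $\hat G_\lambda$ subject to $\hat D_\lambda\ge0$ on $\mathcal X$.

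## 3 Large-sample Properties

The lemmas and propositions of this section are proved in the Appendix. All limits are for $T\to\infty$.

### 3.1 Additional notation and assumptions

**Assumption 3.1.1:** *(a) The process $(X_t)_{t\in\mathbb Z}$ is strictly stationary, and its strong mixing coefficients obey $\sum_{k\ge1}\alpha_k<\infty$. (b) The function $g$ is bounded, $\mathbb E_{\mathcal F}[g]=0$, and $\operatorname{Var}\big[T^{-1/2}\sum_{t=1}^T g(X_t)\big]$ has a positive definite limit. (c) $B=o(\sqrt T)$.*

This is the assumption of PKA, except that summability replaces their stronger condition $\alpha_k=O(k^{-A})$, $A>1$.

Let $\lambda(\gamma):=(1-\gamma)\lambda+\gamma\tau$. Let $a_\lambda$ be the essential infimum of $X_0^\top\lambda$, and put $\mathcal X_\lambda:=[a_\lambda,b]$. PKA use the symbol $\mathcal X_\lambda$ without a definition. The present choice omits only thresholds at which $L_\lambda=0$, where the dominance inequality holds automatically. A *contact point* of $\lambda$ is a threshold $z\in\mathcal X_\lambda$ with $D_\lambda(z)=0$.

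**Definition 3.1.2** (PKA)**:** *Portfolio $\lambda$ is weakly independent of $\tau$ if, at each contact point $z$ of $\lambda$, $D_{\lambda(\gamma)}(z)>0$ for all sufficiently small $\gamma>0$.*

**Assumption 3.1.3:** *Every optimal portfolio is weakly independent of $\tau$.*

The role of this assumption is to produce portfolios with a positive *margin*

$$
\rho(\lambda):=\min_{z\in\mathcal X_\lambda}D_\lambda(z).
$$

**Lemma 3.1.4:** *If $\lambda\succeq_{\mathcal F}\tau$ and $\lambda$ is weakly independent of $\tau$, then $\rho(\lambda(\gamma))>0$ for all $\gamma\in(0,1)$.*

### 3.2 Limit Theory for the IDF

**Lemma 3.2.1:** *Under Assumption 3.1.1, problem (2) has a strictly positive feasible point with probability tending to one, and*

$$
\sum_{i=1}^n\Big|\pi_i-\frac1n\Big|=o_p(1),\qquad
\Delta:=\max_{\lambda\in\Lambda,\,z\in\mathcal X}\big|\hat L_\lambda(z)-L_\lambda(z)\big|=o_p(1).
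$$

The proof uses only that $\pi$ has at least the likelihood of one particular feasible point of (2). The results therefore also hold when the likelihood is maximized over a larger set of probability vectors. This covers free parameters in $g$, provided that Assumption 3.1.1(b) holds at their true value. It also covers correct bounds on factor means, as used in the application of PKA, provided that the centered factors obey Assumption 3.1.1(b).

### 3.3 Decision errors

Violations of dominance vanish uniformly over the thresholds.

**Proposition 3.3.1:** *Under Assumption 3.1.1, for every $\epsilon>0$,*

$$
\mathbb P\big[L_{\hat\lambda}(z)\le L_\tau(z)+\epsilon\ \text{ for all }z\in\mathcal X\big]\to1. \tag{3}
$$

The next statement is the optimality result of PKA.

**Proposition 3.3.2:** *Under Assumptions 3.1.1 and 3.1.3, for every $\epsilon>0$,*

$$
\mathbb P\big[G^*-G_{\hat\lambda}\le\epsilon\,(G^*-G_\tau)\big]\to1. \tag{4}
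$$

PKA assert (3) with $\epsilon=0$, which is false in general. Exact dominance does hold in the following form.

**Proposition 3.3.3:** *Under Assumptions 3.1.1 and 3.1.3, for every fixed $\gamma\in(0,1)$,*

$$
\mathbb P\big[(1-\gamma)\hat\lambda+\gamma\tau\succeq_{\mathcal F}\tau\big]\to1. \tag{5}
$$

*If no optimal portfolio has a contact point, then (5) also holds for $\gamma=0$.*

The adjustment costs little: by concavity of $G$, the mixture obeys (4) with $\epsilon+\gamma$ in place of $\epsilon$.

### 3.4 Illustration

Three examples explain the form of these statements. None is needed for the proofs. Each has independent and identically distributed returns, $B=1$, $\tau=(1,0)$ and $\lambda=(1-s,s)$, and each obeys Assumption 3.1.1.

**Example 3.4.1 (exact dominance fails).** Let $\mathcal F_r$ give probabilities $1-r,\ r/2,\ r/2$ to the return vectors $(1,0),\ (0,3),\ (0,5)$, on which $g$ equals $0,-1,1$. Take $\mathcal F=\mathcal F_{1/3}$, $\mathcal X=[0,5]$ and $w=0$. The moment condition confines the IDF to the family $\mathcal F_r$. Once all three states have occurred, maximizing the likelihood gives $\hat{\mathcal F}=\mathcal F_{\hat r}$, where $\hat r$ is the combined sample frequency of the last two states.

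Consider $\mathcal F_r$ with $1/4<r<1/2$. Then $L_\tau(z)=rz$ on $[0,1]$, with slope one thereafter. Each $L_\lambda$ is convex, vanishes at zero and has slope at most one. Dominance is therefore equivalent to the single inequality

$$
L_\lambda(1)=(1-r)s+\tfrac r2\big[(1-3s)_++(1-5s)_+\big]\le r.
$$

For $s\ge1/3$, this reads $s\le r/(1-r)$, a bound which lies in $(1/3,1)$. The mean return has slope $5r-1>0$ in $s$, so the unique optimum is $s=r/(1-r)$.

In particular, the population optimum $\lambda^*$ has $s=1/2$ and $a_{\lambda^*}=1/2$. Its risk reduction is $|z-1|/3$ on $[1/2,3/2]$ and is non-decreasing thereafter. At the only contact point, $D_{\lambda^*(\gamma)}(1)=\gamma/3$ for $\gamma\le1/3$. Thus Assumption 3.1.3 holds as well.

With probability tending to one, the solution is $\hat s=\hat r/(1-\hat r)>1/3$. It then dominates under $\mathcal F$ if and only if $\hat r\le1/3$. Since $T\hat r$ is binomial with success probability $1/3$, the de Moivre–Laplace theorem gives

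$$
\mathbb P\big[\hat\lambda\succeq_{\mathcal F}\tau\big]\to\tfrac12 .
$$

The argument of PKA requires all non-dominating portfolios to be rejected simultaneously. Uniform convergence does not deliver this, because their violations can be arbitrarily small.

The other two examples concern the range $\mathcal X_\lambda$. Taking $\mathcal X_\lambda=\mathcal X$ would make Assumption 3.1.3 impossible to satisfy, since $D_\lambda(a)=0$ for all $\lambda$. Trimming $[a_\lambda,b]$ at either end can make (4) false.

**Example 3.4.2 (the point $a_\lambda$ must be included).** Let $X_t=(U_t,\xi_tU_t)$, where $U_t$ is uniform on $(0,1)$ and, independently, $\xi_t$ equals $1/2$ or $2$ with probabilities $1/4$ and $3/4$. Take $\mathcal X=[0,2]$, $g(x)=\mathbf 1\{x_2<x_1\}-1/4$ and $w=0$.

For $s=1$ and $0<z\le1$,

$$
L_\lambda(z)\le\mathbb E[1/\xi_0]\,z^2/2=7z^2/16<z^2/2=L_\tau(z),
$$

and $D_\lambda$ is non-decreasing on $[1,2]$. The second asset has the higher mean, so it is the unique optimum, and it has no contact point in $(a_\lambda,b]$.

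However, with probability $1/4$, the observation with the smallest $U_t$ has $\xi_t=1/2$. Every $s>0$ then violates the sample constraint at $z=\min_tU_t$. Hence $\hat\lambda=\tau$, and (4) fails for $\epsilon<1$.

**Example 3.4.3 (the range must extend beyond the portfolio's support).** Let $X_t=(U_t,0)$, with $U_t$ uniform on $\mathcal X=[-1,1]$, $g(x)=|x_1|-1/2$ and $w=1$. All portfolios dominate $\tau$, and $G_\lambda=-1/2-(1-s)^2/6$. The unique optimum $s=1$ has the constant return $0$, where $D_\lambda(0)=1/4>0$.

The probabilities $\pi_t$ depend only on $|U_1|,\dots,|U_T|$. Given these values, $\sum_t\pi_tU_t$ is symmetric and vanishes for at most half of the sign patterns. It is therefore positive with probability at least $1/4$. In that event, $\hat D_\lambda(1)=-s\sum_t\pi_tU_t<0$ for all $s>0$. Again $\hat\lambda=\tau$, and (4) fails for $\epsilon<1$.

This last issue does not arise for $w=0$, the case which PKA implement. If $\lambda$ has a higher mean than $\tau$, then $D_\lambda(z)\ge\mathbb E_{\mathcal F}[x^\top(\lambda-\tau)]>0$ at all thresholds above the support of its return.

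## 4 Concluding Remarks

Under Assumptions 3.1.1 and 3.1.3, the consistency of SD/EL follows from two feasible points. A linear tilt of the uniform probabilities is feasible in Stage One, and a mixture of an optimal portfolio with the benchmark is feasible in Stage Two. In each stage, the optimizer must do at least as well as that point.

The Gaussian limits which PKA use to discuss efficiency are separate results, and they are neither used nor re-derived here. Example 3.4.1 shows that, when a dominance constraint binds, a larger sample can shrink the violations without making them rare.

## Appendix

The imported covariance bound is the following (Ibragimov (1962)). If $Y$ is measurable with respect to $(X_t)_{t\le j}$, $Y'$ is measurable with respect to $(X_t)_{t\ge j+k}$, and $|Y|,|Y'|\le1$, then $|\operatorname{Cov}(Y,Y')|\le4\alpha_k$.

Below, $R:=\max(|a|,|b|)$, $\|\cdot\|$ is the Euclidean norm, and matrix inequalities refer to the positive semi-definite order.

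**Proof for Lemma 3.1.4:** For fixed $z$, the function $\phi(\gamma):=D_{\lambda(\gamma)}(z)$ is concave on $[0,1]$, with $\phi(0)\ge0=\phi(1)$. If it is positive anywhere, it is thus positive on all of $(0,1)$.

For $z\in[a_\lambda,b]$, it is positive at zero or, by weak independence, near zero. Taking $z=a_\lambda$ gives $L_\tau(a_\lambda)>0$, so that $a_\tau<a_\lambda$. For $z\in(a_\tau,a_\lambda)$, $\phi(0)=L_\tau(z)>0$.

Hence $D_{\lambda(\gamma)}>0$ on $(a_\tau,b]$. This interval contains the compact set $\mathcal X_{\lambda(\gamma)}$, because $a_{\lambda(\gamma)}\ge(1-\gamma)a_\lambda+\gamma a_\tau>a_\tau$. ■

**Proof for Lemma 3.2.1:** Rescale $g$ so that $\|g\|\le1$, and put

$$
S:=\frac1n\sum_{i=1}^n g_ig_i^\top,\qquad
\Sigma_m:=\operatorname{Var}\Big[\frac1m\sum_{t=1}^m g(X_t)\Big],\qquad
\kappa:=2+8\sum_{k\ge1}\alpha_k .
$$

*Step 1: sample moments.* Let $Y_i=h(X_i,\dots,X_{i+\ell-1})$ with $|h|\le1$. The covariance at lag $k$ is at most $\mathbb E[Y_1^2]$ for $0\le k<\ell$, and at most $4\alpha_{k-\ell+1}$ for $k\ge\ell$. Therefore,

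$$
\operatorname{Var}\Big[\frac1m\sum_{i=1}^mY_i\Big]\le\frac{2\ell\,\mathbb E[Y_1^2]+8\sum_k\alpha_k}{m}. \tag{6}
$$

For $|f|\le1$, the case $\ell=1$ shows that a mean of $m$ consecutive values $f(X_t)$ has variance at most $\kappa/m$. As $\bar f$ is an average of $B$ such means with $m=n$, its variance is at most $\kappa/n$.

Likewise, each coordinate of $g_i$ has second moment at most $\kappa/B$. So does each entry of $g_ig_i^\top$, since $\|g_i\|\le1$. By (6) with $\ell=B$, each entry of $S$ has variance at most $3\kappa/n$. Chebyshev's inequality now gives, for every bounded measurable $f$,

$$
\bar f=\mathbb E_{\mathcal F}[f]+O_p(n^{-1/2}),\qquad S=\Sigma_B+O_p(n^{-1/2}). \tag{7}
$$

*Step 2: a feasible point.* By Assumption 3.1.1(b), there are $c>0$ and $m_0$ such that $\Sigma_m\ge(c/m)I$ for $m\ge m_0$. A mean of length $m_0B$ is an average of $m_0$ means of length $B$. By convexity of the square, for every $B$,

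$$
\Sigma_B\ge\Sigma_{m_0B}\ge\frac{c}{m_0B}\,I .
$$

Since $n^{-1/2}=o(1/B)$, (7) shows that $S\ge\frac{c}{2m_0B}I$ with probability tending to one, and that

$$
\theta:=S^{-1}\bar g=O_p(B/\sqrt n)=o_p(1).
$$

On the event that $S$ is positive definite and $\|\theta\|<1$, define

$$
q_i:=\frac{1-\theta^\top g_i}{n\,(1-\theta^\top\bar g)} .
$$

These numbers sum to one, and $\sum_iq_ig_i$ is a multiple of $\bar g-S\theta=0$. Moreover, $\theta^\top\bar g=\theta^\top S\theta\in[0,1)$, so that $nq_i\ge1-\|\theta\|>0$. Thus $q$ is a strictly positive feasible point of (2).

*Step 3: comparison.* Optimality of $\pi$ gives $\prod_i(n\pi_i)\ge\prod_i(nq_i)\ge(1-\|\theta\|)^n$. By the inequality of arithmetic and geometric means,

$$
H:=\frac1n\sum_i\sqrt{n\pi_i}\ge\sqrt{1-\|\theta\|}.
$$

Cauchy–Schwarz, applied as in Le Cam's bound on total variation, yields

$$
\Big(\sum_i\Big|\pi_i-\frac1n\Big|\Big)^2
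\le\sum_i\Big(\sqrt{\pi_i}-\frac1{\sqrt n}\Big)^2\sum_i\Big(\sqrt{\pi_i}+\frac1{\sqrt n}\Big)^2
=4(1-H^2)\le4\|\theta\|=o_p(1).
$$

*Step 4: uniformity.* For bounded $f$, Step 3 gives $\mathbb E_{\hat{\mathcal F}}[f]-\bar f=o_p(1)$. By (7), $\hat L_\lambda(z)-L_\lambda(z)=o_p(1)$ at each point $(\lambda,z)$. Both $L$ and $\hat L$ are 1-Lipschitz for the metric $|z-z'|+R\|\lambda-\lambda'\|_1$. So $\Delta$ exceeds the largest error on a finite $\delta$-net of $\Lambda\times\mathcal X$ by at most $2\delta$. As $\delta>0$ is arbitrary, $\Delta=o_p(1)$. ■

**Proof for Proposition 3.3.1:** On $\mathcal X$, $D_{\hat\lambda}\ge\hat D_{\hat\lambda}-2\Delta\ge-2\Delta$. Apply Lemma 3.2.1. ■

**Proof for Proposition 3.3.2:** The benchmark is feasible but not weakly independent of itself, so it is not optimal: $\Gamma:=G^*-G_\tau>0$. It suffices to consider $\epsilon\le1$. Take an optimal $\lambda^*$ and put $\lambda:=\lambda^*(\epsilon/2)$. Lemma 3.1.4 gives $\rho(\lambda)>0$, and concavity gives $G_\lambda\ge G^*-\epsilon\Gamma/2$.

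By (1), $\Delta':=\max_\Lambda|\hat G-G|\le(1+\int w)\Delta$. With probability tending to one, therefore, $2\Delta\le\rho(\lambda)$ and $2\Delta'\le\epsilon\Gamma/2$.

In that event, $\hat D_\lambda\ge0$ on $[a_\lambda,b]$. Almost surely no observed return of $\lambda$ lies below $a_\lambda$, so $\hat L_\lambda=0$ and $\hat D_\lambda\ge0$ at the remaining thresholds too. Thus $\lambda$ is feasible in Stage Two, and

$$
G_{\hat\lambda}\ge\hat G_{\hat\lambda}-\Delta'\ge\hat G_\lambda-\Delta'\ge G_\lambda-2\Delta'\ge G^*-\epsilon\Gamma.\qquad■
$$

*Remark.* For computation, PKA replace the integral in $\hat G$ by $\sum_tw_t\hat L_\lambda(y_t)$, with $y_t=X_t^\top\tau$ and $w_t\ge0$. Suppose that these weights represent $w$, in the sense that $\sum_tw_t\psi(y_t)\to\int w\psi$ in probability for every continuous $\psi$. Replacing $\hat L$ by $L$ in the sum then costs at most $\Delta\sum_tw_t=o_p(1)$. The remaining error is $o_p(1)$ for each $\lambda$, and it is Lipschitz in $\lambda$ with an $O_p(1)$ constant. A finite net gives $\Delta'=o_p(1)$, so the proof applies unchanged.

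**Proof for Proposition 3.3.3:** Since $|a_\lambda-a_{\lambda'}|\le R\|\lambda-\lambda'\|_1$, the margin $\rho(\lambda)=\min_{z\in\mathcal X}D_\lambda(\max(z,a_\lambda))$ is continuous. The set

$$
N:=\{\lambda\in\Lambda:\rho(\lambda(\gamma))\le0\}
$$

is therefore compact. It contains no optimal portfolio, by Lemma 3.1.4 if $\gamma>0$ and by hypothesis if $\gamma=0$.

The continuous function

$$
e(\lambda):=\max\Big\{G^*-G_\lambda,\ -\min_{z\in\mathcal X}D_\lambda(z)\Big\}
$$

is positive at every non-optimal portfolio, so $e\ge\delta$ on $N$ for some $\delta>0$. Propositions 3.3.1 and 3.3.2 give $\mathbb P[e(\hat\lambda)<\delta]\to1$. Hence $\rho(\hat\lambda(\gamma))>0$ with probability tending to one. A positive margin implies dominance, because $L_\lambda$ vanishes below $a_\lambda$. ■
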